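# CONVEX MINIMIZATION NEED NOT SELECT A SOLUTION OF A DOUBLY NONLINEAR EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a compactness assumption, minimizers of *weighted energy-dissipation* (WED) functionals converge along subsequences to solutions of doubly nonlinear equations [G. Akagi and U. Stefanelli, *SIAM J. Math. Anal.*, 46 (2014), pp. 1922–1945]. We show that neither the subsequences nor the compactness can be removed. For $|u_t|^{p-2}u_t-\Delta_m u=g$ in a bounded smooth domain, with $1<m<\infty$ and $1<p<m^*$, the whole family of minimizers converges for all data if and only if $p=2$ or $m=2$. For the remaining exponents, a bounded forcing term can be chosen so that the traces of the subsequential limits at a given point of the domain form any prescribed compact connected set of functions of time that start at zero and have a sufficiently small Lipschitz constant. The same alternative holds for the dual WED functional of one-dimensional nonlinear diffusion with a forcing term in the energy. Without compactness, we construct an equation which has strong solutions, although no weak limit of WED minimizers is one.

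**Key words.** doubly nonlinear equations, weighted energy-dissipation functionals, causal limit, lack of selection

**AMS subject classifications.** 35K92, 35B25, 47J35, 58E30

## 1. Introduction

This paper addresses the convergence of a variational approximation of the doubly nonlinear PDE

$$|u_t|^{p-2}u_t-\Delta_m u=g, \tag{1.1}$$

where $\Delta_m u=\operatorname{div}(|\nabla u|^{m-2}\nabla u)$. The equation is set in $Q=\Omega\times(0,T)$ for a bounded smooth domain $\Omega\subset\mathbb R^d$, with zero boundary values and $u(0)=u_0$. We let $1<m<\infty$ and $1<p<m^*$, where $m^*=dm/(d-m)$ if $m<d$ and $m^*=\infty$ otherwise. The associated weighted energy-dissipation (WED) functional is

$$I_\varepsilon(u)=\int_Q e^{-t/\varepsilon}\left(\frac1p|u_t|^p+\frac1{\varepsilon m}|\nabla u|^m-\frac1\varepsilon gu\right)\mathrm dx\,\mathrm dt. \tag{1.2}$$

It is strictly convex on trajectories starting from $u_0$ and has exactly one minimizer $u_\varepsilon$. Akagi and Stefanelli [4, Theorems 2.4 and 5.1] proved, in an abstract setting based on a compact embedding, that a subsequence of $u_\varepsilon$ converges to a solution as $\varepsilon\to0$. We call the subsequential limits *causal limits*. Forcing terms and exponents $p<2$ are two of the features that [4] adds to the earlier theory of [3].

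Our aim is to determine whether the subsequence and the compact embedding are needed. We prove the following.

- The whole family $u_\varepsilon$ converges for all data if and only if one of the two operators in (1.1) is linear (Theorem 2.2).
- If $p\ne2$ and $m\ne2$, fix $x_0\in\Omega$ and take $u_0=0$. For a suitable bounded $g$, the functions $u(x_0,\cdot)$ obtained from the causal limits form any prescribed nonempty compact connected set of functions that vanish at $t=0$ and have a small Lipschitz constant (Theorem 2.3). Up to homeomorphism, every metric continuum occurs.
- If in addition $p\le m$, there is an equation satisfying all assumptions of [4] except compactness which has strong solutions, while no weak limit of its WED minimizers is a strong solution (Theorem 5.1).
- The first two results have counterparts for the dual WED functional of [4] for nonlinear diffusion in one space dimension, with a forcing term in the energy (Theorem 6.1).

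The forcing term in the second result is smooth away from the line $\{x_0\}\times[0,T]$ and oscillates near it. We make no claim of nonconvergence for continuous $g$.

The WED method goes back to Ilmanen [12]. For convex gradient flows in Hilbert spaces the limit problem has a unique solution, and the whole family converges [20]. For doubly nonlinear and metric flows, the developments after [4] include nonconvex energies and nonpotential perturbations [1], unbounded time intervals [2], parameter-dependent problems [17], and metric spaces [24]. Their general convergence theorems concern subsequences. Weighted minimization has also been proposed, in Lagrangian mechanics, as a criterion for choosing among several solutions [18].

Uniqueness is classical when one operator is linear, and it fails for general doubly nonlinear equations [5, 6, 8]. Orrieri, Scarpa, and Stefanelli [22] point out that approximations may therefore have several limits, and they restore convergence in law by adding noise. Their example of nonuniqueness, due to Akagi, has a nonconvex energy. On the positive side, Hynd and Lindgren [11] proved full convergence of the implicit Euler scheme for (1.1) with $p=m\ge2$, $g=0$, and suitable continuous initial data, without knowing uniqueness of weak solutions. Nonuniqueness by itself does not decide whether a given approximation converges, and we know of no published example in which the minimizers of (1.2) fail to do so.

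Our argument identifies the asymptotic value of $u_\varepsilon$ near $x_0$ for every small $\varepsilon$ (Theorem 2.4). We surround $x_0$ by thin shells in which $g$ drives a traveling wave. When both operators are nonlinear, the wave carries a difference between two solutions outward. The motion at $x_0$ is then governed by the innermost region. The functional $I_\varepsilon$ resolves only finitely many shells and averages out the others. Hence $u_\varepsilon$ responds to the slowly varying part of $g$ at a radius which tends to zero with $\varepsilon$, and we are free to prescribe this part.

The ingredients have precedents. Drift generated by traveling or time-periodic coefficients is known for linear diffusions [9, 13]. Oscillations on widely separated scales produce lack of selection for elliptic operators in Nadirashvili [21] and for transport equations in Colombo, Crippa, and Sorella [7]. Other variational regularizations are shown not to converge by Ziliotto [25] and Gwozdz [10]; the latter also notes that the cluster set is connected. Comparison of WED minimizers is studied by Melchionna [19]. Our barrier lemma uses a sup-convolution with a nonquadratic kernel, a device employed by Julin and Juutinen [14] for the singular $p$-Laplacian.

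The main results are stated in section 2. Section 3 contains two properties of the Euler–Lagrange equation, and section 4 contains the construction and the main proofs. Sections 5 and 6 treat compactness and nonlinear diffusion.

## 2. Assumptions and main results

**2.1. Variational formulation.** We write $\alpha(s)=|s|^{p-2}s$, $\beta(\xi)=|\xi|^{m-2}\xi$, and $\mathcal Az=\alpha(z_t)-\Delta_mz$. A prime on an exponent denotes its conjugate. Our assumptions are the following.

(A0) $T>0$, $1<m<\infty$, $1<p<m^*$, and $V=L^p(\Omega)$. Either $\Omega\subset\mathbb R^d$ is a bounded smooth domain and $X=W^{1,m}_0(\Omega)$, or $\Omega=(0,1)$ and $X=\{w\in W^{1,m}(0,1):w(0)=0\}$.

(A1) $p\ne2$ and $m\ne2$.

The mixed boundary condition in (A0) is needed only in section 6. Let $\phi(w)=\frac1m\int_\Omega|\nabla w|^m$ for $w\in X$, and $\phi=\infty$ on $V\setminus X$.

Given $u_0\in X$ and $g\in L^{p'}(Q)$, the functional (1.2) is minimized among all $u\in W^{1,p}(0,T;V)\cap L^m(0,T;X)$ with $u(0)=u_0$. A function in this class is a *strong solution* if, for a.e. $t$,

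$$\int_\Omega\big(\alpha(u_t)\zeta+\beta(\nabla u)\cdot\nabla\zeta\big)\,\mathrm dx=\int_\Omega g\zeta\,\mathrm dx\quad\text{for all }\zeta\in X.$$

When $u_0=0$ we denote the class by $\mathcal Y$ and the minimizer by $u_\varepsilon[g]$. Note that $\mathcal Y$ is a separable reflexive Banach space.

**2.2. Preliminaries.** We use the standard chain rule (see [5]). If $\phi$ is proper, convex, and lower semicontinuous on a reflexive space $V$, $u\in W^{1,p}(0,T;V)$, $\xi\in L^{p'}(0,T;V^*)$, and $\xi\in\partial\phi(u)$ a.e., then $\phi(u)$ is absolutely continuous with derivative $\langle\xi,u'\rangle$. Hence every strong solution satisfies

$$\int_0^t\!\!\int_\Omega|u_t|^p+\phi(u(t))=\phi(u_0)+\int_0^t\!\!\int_\Omega gu_t\quad\text{for all }t\in[0,T]. \tag{2.1}$$

The next statement is [4, Theorem 5.1], whose proof applies to any sequence $\varepsilon_n\to0$, together with [4, inequality (3.8)] for $f=0$.

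PROPOSITION 2.1 (Akagi and Stefanelli). *Assume* (A0), *and let $u_0\in X$ and $g\in L^{p'}(Q)$. Every sequence $\varepsilon_n\to0$ has a subsequence along which $u_{\varepsilon_n}$ converges in $C([0,T];V)$ to a strong solution. Moreover,*

$$\int_Q|\partial_tu_\varepsilon|^p+\phi(u_\varepsilon(T))\le\phi(u_0)+\int_Qg\,\partial_tu_\varepsilon. \tag{2.2}$$

**2.3. Main results.** We first identify the exponents for which subsequences are unnecessary.

THEOREM 2.2 (convergence of the whole family). *Assume* (A0). *The minimizers $u_\varepsilon$ converge in $C([0,T];V)$ as $\varepsilon\to0$ for all $u_0\in X$ and $g\in L^{p'}(Q)$ if and only if $p=2$ or $m=2$.*

To describe the failure, fix $x_0\in\Omega$ and write $r=|x-x_0|$. Balls are centered at $x_0$, and we fix $R>0$ with $B_{3R}\subset\Omega$. We say that $u$ *has trace $h\in C([0,T])$ with constant $C_0$* if

$$|u(x,t)-h(t)|\le C_0|x-x_0|\quad\text{a.e. in }Q. \tag{2.3}$$

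This determines $h$ uniquely. For $c>0$, let $H_c$ be the set of $c$-Lipschitz functions $h:[0,T]\to\mathbb R$ with $h(0)=0$. It is compact in the uniform metric.

THEOREM 2.3 (prescribed causal limits). *Assume* (A0)–(A1) *and let $u_0=0$. There exist $c,C_0>0$ such that, for every $K\subset H_c$, the following are equivalent.*

(i) *$K$ is nonempty, compact, and connected.*

(ii) *There is $g\in L^\infty(Q)$, smooth in $(\Omega\setminus\{x_0\})\times[0,T]$, such that every causal limit has a trace with constant $C_0$ and the set of these traces is $K$.*

In particular, for a single forcing term, every element of $H_c$ is the trace of a causal limit. By prescribing slopes in $[0,c]$ on the intervals $(2^{-j}T,2^{1-j}T)$, one embeds the Hilbert cube in $H_c$. Thus every nonempty compact connected metric space is homeomorphic to an admissible $K$.

The examples come from an asymptotic formula. Let $r_k=R/k$ for $k\ge1$, and let $\mathcal B_c$ be the set of $b\in C^\infty((0,\infty)\times\mathbb R)$ such that

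$$b(r,t)=0\ \text{ for }r\ge R,\qquad|b|\le\alpha(c),\qquad r|b_t|\le1,\qquad\lim_{r\to0}\,\sup_t\,r|b_r(r,t)|=0.$$

THEOREM 2.4 (asymptotic formula). *Assume* (A0)–(A1). *There exist $c,C_0>0$, a strictly decreasing sequence $\bar\varepsilon_k\to0$, and $g_*\in L^\infty(Q)$, smooth in $(\Omega\setminus\{x_0\})\times[0,T]$, with the following property. For $b\in\mathcal B_c$, set*

$$g(x,t)=g_*(x,t)+b(|x-x_0|,t),\qquad h_k(t)=\int_0^t\alpha^{-1}\big(b(r_k,s)\big)\,\mathrm ds.$$

*Then*

$$\lim_{k\to\infty}\ \sup_{\bar\varepsilon_{k+1}<\varepsilon\le\bar\varepsilon_k}\ \int_Q\Big(|u_\varepsilon[g]-h_k|-C_0|x-x_0|\Big)^+\mathrm dx\,\mathrm dt=0. \tag{2.4}$$

## 3. Euler–Lagrange equation

In this section we assume (A0) and take $u_0=0$. We prove that the minimizers are insensitive to very fast oscillations of $g$, and that they respect strict barriers for (1.1) once $\varepsilon$ is small.

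We write $\mathcal A_\varepsilon z\le G$ if

$$\int_Qe^{-t/\varepsilon}\big(\varepsilon\alpha(z_t)\zeta_t+\beta(\nabla z)\cdot\nabla\zeta\big)\le\int_Qe^{-t/\varepsilon}G\zeta\quad\text{for all }0\le\zeta\in\mathcal Y. \tag{3.1}$$

The Euler–Lagrange equation says that $z=u_\varepsilon[g]$ and $G=g$ give equality for every $\zeta\in\mathcal Y$.

**3.1. Dependence on the forcing term.**

LEMMA 3.1. *If $\varepsilon_n\to\varepsilon>0$ and $g_n\to g$ weakly star in $L^\infty(Q)$, then $u_{\varepsilon_n}[g_n]\to u_\varepsilon[g]$ weakly in $\mathcal Y$ and strongly in $L^1(Q)$.*

*Consequently, given $N,\eta>0$ and $\varepsilon_*\in(0,1]$, there is $\delta>0$ such that $\|u_\varepsilon[g]-u_\varepsilon[\tilde g]\|_{L^1(Q)}\le\eta$ whenever $\varepsilon_*\le\varepsilon\le1$, $|g|,|\tilde g|\le N$, and*

$$\left|\int_Q(g-\tilde g)\zeta\right|\le\delta\|\zeta\|_{C^1}\quad\text{for all }\zeta\in C^1(\overline Q).$$

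*Proof.* Comparison with the zero trajectory and the inequality $\|u\|_{L^p(Q)}\le T\|u_t\|_{L^p(Q)}$ bound the minimizers in $\mathcal Y$. Since $\mathcal Y\subset W^{1,1}(Q)$, a subsequence converges weakly in $\mathcal Y$ and strongly in $L^1(Q)$. The weights converge uniformly and the linear terms converge. By lower semicontinuity, the limit minimizes the limiting functional. Uniqueness of the minimizer proves the first assertion.

If the second failed, we could extract $\varepsilon_n\to\varepsilon\in[\varepsilon_*,1]$ and sequences $g_n,\tilde g_n$ with a common weak star limit whose minimizers stay at distance more than $\eta$. This contradicts the first assertion. $\square$

**3.2. Barriers.** Let $M,\sigma>0$ and let $\omega$ be a nondecreasing modulus of continuity.

DEFINITION 3.2 (barrier). *Let $z$ be Lipschitz on $\overline\Omega\times[-1,T]$ and of class $C^1$ in $t$ for each $x$. We call $z$ an $(M,\omega,\sigma)$-*lower barrier *for $g\in L^\infty(Q)$ if there is a bounded Borel function $G$ on $\Omega\times[-1,T]$ such that*

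(B1) *$|z_t|\le M$, and $\alpha(z_t(x,\cdot))$ and $G(x,\cdot)$ have modulus $\omega$ for a.e. $x$;*

(B2) *for each $t\in[-1,T]$, the inequality $\mathcal Az\le G-\sigma$ holds weakly, with nonnegative test functions in $X$;*

(B3) *$G\le g$ a.e. in $Q$, and $z\le0$ on $(\partial\Omega\times[0,T])\cup(\Omega\times\{0\})$.*

*We call $z$ an* upper barrier *for $g$ if $-z$ is a lower barrier for $-g$.*

LEMMA 3.3. *There is $\varepsilon_0=\varepsilon_0(M,\omega,\sigma)\in(0,1]$ such that, for $\varepsilon\le\varepsilon_0$, every $(M,\omega,\sigma)$-lower barrier for $g$ satisfies $u_\varepsilon[g]\ge z-\sigma$ a.e. in $Q$. Every such upper barrier satisfies $u_\varepsilon[g]\le z+\sigma$.*

*Proof.* Since $u_\varepsilon[-g]=-u_\varepsilon[g]$, it suffices to treat lower barriers. Let $\kappa\in(0,1)$ be small, depending only on $M,\omega,\sigma$, and $p$. Put

$$\Theta(s)=\frac\kappa{p'}\left|\frac s\kappa\right|^{p'},\qquad\mathcal S=\{T-i\kappa^2:i=0,1,\dots\}\cap[-1,T],$$

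so that $\alpha(\Theta'(s))=s/\kappa$. On $\overline Q$ define

$$z^s(x,t)=z(x,s)-\Theta(s-t)-\frac\sigma2,\qquad Z=\max_{s\in\mathcal S}z^s.$$

A grid point within $\kappa^2$ of $t$ gives the first of the following inequalities, and Young's inequality gives the second:

$$-M\kappa^2-\kappa\le Z-z+\frac\sigma2\le\frac{\kappa M^p}p.$$

Thus $z-\sigma\le Z\le z$ for small $\kappa$.

We have $\alpha(\partial_tz^s)=(s-t)/\kappa$. For $0\le\zeta\in\mathcal Y$, integration by parts gives

$$\int_0^Te^{-t/\varepsilon}\varepsilon\,\frac{s-t}\kappa\,\zeta_t\,\mathrm dt=\varepsilon e^{-T/\varepsilon}\,\frac{s-T}\kappa\,\zeta(T)+\int_0^Te^{-t/\varepsilon}\,\frac{s-t+\varepsilon}\kappa\,\zeta\,\mathrm dt.$$

The boundary term is nonpositive. Using (B2) at time $s$, we obtain

$$\mathcal A_\varepsilon z^s\le G^s:=\frac{s-t+\varepsilon}\kappa-\alpha(z_t(x,s))+G(x,s)-\sigma.$$

We now estimate $G^s$ at a point $(x,t)\in Q$ where $z^s=Z$. Comparison with a grid point nearest to $t$ shows that $\xi=(s-t)/\kappa$ satisfies $|\xi|^{p'}/p'\le M|\xi|+M+1$. Hence $|s-t|\le C_M\kappa$. In particular, $s-\kappa^2\in\mathcal S$ for small $\kappa$. The inequality $z^s\ge z^{s-\kappa^2}$ and the convexity of $\Theta$ give

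$$z(x,s)-z(x,s-\kappa^2)\ge\kappa^2\,\Theta'(s-\kappa^2-t).$$

By the mean value theorem, $(s-t)/\kappa\le\alpha(z_t(x,s_*))+\kappa$ for some $s_*\in(s-\kappa^2,s)$. Therefore, if $\varepsilon\le\varepsilon_0:=\kappa^2$ and $\kappa$ is small,

$$G^s\le G+2\kappa+\omega(\kappa^2)+\omega(C_M\kappa)-\sigma\le g\quad\text{a.e. on }\{z^s=Z\}.$$

Proposition A.1 in the appendix yields $Z\le u_\varepsilon[g]$. $\square$

## 4. Causal limit

Subsections 4.1–4.4 prove Theorem 2.4, under assumptions (A0)–(A1). Theorems 2.2 and 2.3 are deduced in subsection 4.5.

**4.1. A one-dimensional cell.** We construct a strict subsolution and a strict supersolution for the same forcing term whose fluxes separate across the unit interval. This is the only step that uses (A1).

LEMMA 4.1. *There exist $\rho>1$, $\tau>0$, and smooth functions $U^+,U^-,\gamma$ of $(y,s)\in[0,1]\times\mathbb R$, $\tau$-periodic in $s$, such that*

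(i) *near $y=0$ and $y=1$, the function $\gamma$ vanishes and $U^\pm$ do not depend on $s$;*

(ii) *$\pm U^\pm_y>0$, with $\beta(U^\pm_y)=\pm1$ at $y=0$ and $\beta(U^\pm_y)=\pm\rho$ at $y=1$;*

(iii) *$\pm\big(\alpha(U^\pm_s)-\beta(U^\pm_y)_y-\gamma\big)>0$ everywhere.*

*Proof. Step 1: the wave profile.* Let $\langle\cdot\rangle$ denote the mean over $\theta\in\mathbb R/\mathbb Z$. Given $f:\mathbb R/\mathbb Z\to[0,1/2]$ and numbers $D>1/2$, $a\in[0,1]$, set

$$S^\pm=\beta^{-1}\big(\pm D+af(\theta)\big),\qquad\tilde S^\pm=S^\pm-\langle S^\pm\rangle,\qquad\Gamma(D,a)=\big\langle\alpha(\tilde S^+)-\alpha(\tilde S^-)\big\rangle.$$

Then $\pm S^\pm>0$ and $\Gamma$ is continuous. For $f=\frac12\mathbf 1_{(0,1/3)}$ and $D=a=1$, we have $\tilde S^\pm=J^\pm(\mathbf 1_{(0,1/3)}-\frac13)$, where

$$J^+=(3/2)^{m'-1}-1,\qquad J^-=1-(1/2)^{m'-1}.$$

Since $m\ne2$, the power $m'-1$ is strictly convex or strictly concave, and $J^+\ne J^-$. Since also $p\ne2$,

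$$\Gamma(1,1)=3^{-p}\,(2^{p-1}-2)\,\big(\alpha(J^+)-\alpha(J^-)\big)\ne0.$$

By mollification we fix a smooth $f$, with values in $[0,1/2]$, for which $\Gamma(1,1)\ne0$.

*Step 2: amplitude and speed.* Choose $a\in C_c^\infty((0,1);[0,1])$ equal to $1$ on so large a set that $\int_0^1\Gamma(1,a(y))\,\mathrm dy\ne0$. Let $\varsigma$ be the sign of this integral. There is $D_1\in C^\infty([0,1])$ with

$$D_1(0)=0<D_1(1),\qquad2D_1'(y)<\varsigma\,\Gamma(1,a(y))\quad\text{on }[0,1].$$

Put $D(y)=1+\nu D_1(y)$ and $\lambda=\alpha^{-1}(\varsigma\nu)$. For small $\nu>0$ we have $D>1/2$ and

$$\eta:=\min_{[0,1]}\big(\alpha(\lambda)\Gamma(D,a)-2D'\big)>0. \tag{4.1}$$

Fix such a $\nu$ and let $\rho=D(1)$. From now on $S^\pm$ are smooth functions of $(y,\theta)$, bounded away from zero.

*Step 3: correctors.* Choose smooth functions $F^\pm(y,\theta)$, vanishing for $y$ near $0$ and $1$, such that

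$$\langle F^\pm\rangle=0,\qquad\big|F^\pm-\alpha(\lambda\tilde S^\pm)+\langle\alpha(\lambda\tilde S^\pm)\rangle\big|\le\eta/4.$$

Define $w_1^\pm$ and $w_2^\pm$, both zero at $\theta=0$, by

$$\partial_\theta w_1^\pm=\tilde S^\pm,\qquad\beta'(S^\pm)\big(\partial_yw_1^\pm+\partial_\theta w_2^\pm\big)=\int_0^\theta F^\pm\,\mathrm d\theta'+e^\pm(y).$$

Here $e^\pm(y)$ is the unique number for which $\langle\partial_\theta w_2^\pm\rangle=0$; it exists because $\beta'(S^\pm)>0$. Both correctors are smooth, periodic in $\theta$, and zero for $y$ near $0$ and $1$. For small $\delta>0$ set

$$U^\pm(y,s)=\int_0^y\langle S^\pm\rangle\,\mathrm dy'+\delta w_1^\pm(y,\theta)+\delta^2w_2^\pm(y,\theta),\qquad\theta=\frac{y+\lambda s}\delta.$$

These functions have period $\tau=\delta/|\lambda|$ in $s$. They satisfy $U_s^\pm=\lambda\tilde S^\pm+O(\delta)$ and

$$U^\pm_y=S^\pm+\delta\big(\partial_yw_1^\pm+\partial_\theta w_2^\pm\big)+\delta^2\partial_yw_2^\pm.$$

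This gives (ii) and the assertion about $U^\pm$ in (i). By Taylor's formula,

$$\beta(U_y^\pm)=\pm D+af+\delta\left(\int_0^\theta F^\pm\,\mathrm d\theta'+e^\pm\right)+\delta^2E^\pm_\delta(y,\theta),$$

where $E_\delta^\pm$ is bounded in $C^1$, as a function of $(y,\theta)$, uniformly in $\delta$. Applying $\partial_y+\delta^{-1}\partial_\theta$, we find, uniformly as $\delta\to0$,

$$\gamma^\pm:=\alpha(U_s^\pm)-\beta(U_y^\pm)_y=\alpha(\lambda\tilde S^\pm)-F^\pm\mp D'-a'f-\frac{af'}\delta+o(1).$$

The terms $a'f$ and $af'/\delta$ are the same for both signs. By (4.1) and the homogeneity of $\alpha$, we get $\gamma^+-\gamma^-\ge\eta/2-o(1)$. Fix $\delta$ so that $\gamma^+>\gamma^-$.

Near the endpoints, $\gamma^\pm=\mp D'$ exactly. Thus $(\gamma^++\gamma^-)/2$ is continuous, periodic in $s$, and zero near the endpoints. A sufficiently close mollification of it is the required $\gamma$. $\square$

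Since $\alpha$ and $\beta$ are odd, Lemma 4.1 holds for each of the triples

$$(U_j^+,U_j^-,\gamma_j)=\begin{cases}(U^+,U^-,\gamma)&\text{if }j\text{ is even},\\(-U^-,-U^+,-\gamma)&\text{if }j\text{ is odd}.\end{cases}$$

By compactness, there are $\sigma_0,c_0>0$ with $\alpha(c_0)\le\sigma_0$ and

$$\pm\Big(\alpha(\partial_sU_j^\pm+v)-\partial_y\beta(\partial_yU_j^\pm)-\gamma_j\Big)\ge3\sigma_0\quad\text{for }|v|\le2c_0. \tag{4.2}$$

Let $N_0$ bound $|\gamma|$, $|U_s^\pm|$, $|U_y^\pm|$, and $|\beta(U_y^\pm)|$.

**4.2. The forcing term.** Fix $\vartheta\in(0,1/2]$ such that $1-\vartheta\ge1/\rho$ and $2(d-1)N_0\vartheta\le\sigma_0$. Consider a decreasing sequence with

$$\ell_1=\vartheta R/2,\qquad\ell_2=\vartheta R/6,\qquad0<\ell_k\le\vartheta(r_k-r_{k+1}). \tag{4.3}$$

Its remaining terms will be chosen in subsection 4.3. Let $\Lambda:(0,R]\to(0,\infty)$ be the piecewise affine function with $\Lambda(r_k)=\ell_k$. It is increasing and $\vartheta$-Lipschitz, $\Lambda(r)\le\vartheta r$, and $\Lambda(r)/r\to0$ as $r\to0$. Define

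$$R_0=R,\qquad L_j=\Lambda(R_j),\qquad R_{j+1}=R_j-L_j.$$

Then $R_j\to0$, $R_j/R_{j+1}\to1$, and

$$L_{j+1}\le L_j\le\rho L_{j+1},\qquad L_j\le2\vartheta R_{j+1}. \tag{4.4}$$

In the $j$th shell $R_{j+1}<r\le R_j$ we use the variables

$$y=\frac{r-R_{j+1}}{L_j},\qquad s=\frac t{L_j^{m'}}, \tag{4.5}$$

and we put $g_*(x,t)=\gamma_j(y,s)$. For $r>R$ we put $g_*=0$. This function is defined for all $t\in\mathbb R$, is bounded by $N_0$, and is smooth for $x\ne x_0$.

LEMMA 4.2. *There is $C_1$, independent of the sequence in* (4.3), *such that*

$$\left|\int_0^T\!\!\int_{B_{R_n}}g_*\zeta\right|\le C_1L_n\|\zeta\|_{C^1}\quad\text{for all }n\ge0\text{ and }\zeta\in C^1(\overline Q).$$

*Proof.* Let $\|\zeta\|_{C^1}\le1$, and set

$$\tilde\zeta(r,t)=r^{d-1}\int_{\mathbb S^{d-1}}\zeta(x_0+re,t)\,\mathrm de,\qquad\Psi(r)=\int_0^T\tilde\zeta(r,t)\,\mathrm dt.$$

Both functions are bounded in $C^1$ for $0\le r\le R$. Let $\bar\gamma$ be the mean of $\gamma$ over $[0,1]\times[0,\tau]$. In the $j$th shell, replace $\tilde\zeta(r,t)$ by $\tilde\zeta(R_j,t)$ and integrate the periodic part of mean zero by parts in time. The integral over the shell is then

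$$(-1)^j\bar\gamma L_j\Psi(R_j)+O\big(L_j^2+L_j^{1+m'}\big).$$

Since $\sum_jL_j=R$ and $m'>1$, the errors for $j\ge n$ sum to $O(L_n)$. The partial sums of $\sum_{j\ge n}(-1)^jL_j$ are bounded by $L_n$, because $L_j$ decreases. Summation by parts therefore bounds the sum of the main terms by $|\bar\gamma|L_n(\|\Psi\|_\infty+R\|\Psi'\|_\infty)$. $\square$

**4.3. Choice of the parameters.** We first fix $c$ by preparing the barriers outside $B_R$. Define $P$ on $[R,\infty)$ by

$$P(R)=0,\qquad r^{d-1}\beta(P'(r))=R^{d-2}\ell_1(2R-r)^+.$$

Let $\chi(r)$ be smooth, with values in $[0,1]$, equal to $1$ for $r\le5R/4$ and to $0$ for $r\ge3R/2$. For $h\in C^1([-1,T])$ with $h(0)=0$ and $|h'|\le2c$, set

$$Y_h(r,t)=\chi(r)h(t)+(1-\chi(r))\,ct+P(r).$$

On $[R,3R/2]$, both $P'$ and $-\Delta_mP$ have positive lower bounds, while $Y_h-P$ is $O(c)$ in $C^2$ with respect to $r$ and $|\partial_tY_h|\le2c$. For $r>3R/2$ we have $\mathcal AY_h=\alpha(c)-\Delta_mP\ge\alpha(c)$. We can therefore fix $c\in(0,c_0]$ such that

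$$\mathcal AY_h\ge\alpha(c)\quad\text{for }r>R\text{ and all such }h. \tag{4.6}$$

This choice does not involve $\ell_k$ for $k\ge2$. The flux $\beta(\partial_rY_h)$ equals $\ell_1=L_0$ at $r=R$ and vanishes for $r\ge2R$.

Put $M=2c+N_0$. Once $\ell_k$ is known, consider the following functions of $t$:

$$\begin{gathered}B(t),\qquad\gamma_j(y,t/L^{m'})+B(t),\qquad\alpha\big(y\,\alpha^{-1}(B(t))\pm(1-y)c\big),\\\alpha\big(\alpha^{-1}(B(t))+\partial_sU_j^\pm(y,t/L^{m'})\big).\end{gathered} \tag{4.7}$$

Here $y\in[0,1]$, $j\ge0$, $L\ge\ell_k$, and $B$ is any $(1/r_k)$-Lipschitz function with $|B|\le\alpha(2c)$. They have a common modulus of continuity $\omega_k$, which does not depend on the later terms of the sequence (4.3). Starting from $\bar\varepsilon_0=1$, define

$$\bar\varepsilon_k=\min\big\{\varepsilon_0(M,\omega_k,1/k),\ \bar\varepsilon_{k-1}/2\big\}. \tag{4.8}$$

We now complete the sequence by induction on $k\ge1$. If $\ell_1,\dots,\ell_{k+1}$ are known, then so is $\bar\varepsilon_{k+1}$. Apply Lemma 3.1 with $N=N_0+\alpha(c)$, $\eta=1/k$, and $\varepsilon_*=\bar\varepsilon_{k+1}$. With the resulting $\delta$, choose $\ell_{k+2}<\ell_{k+1}$ satisfying (4.3) and $C_1\ell_{k+2}\le\delta$. This determines $g_*$ and all $\bar\varepsilon_k$, independently of $b$.

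**4.4. Proof of Theorem 2.4.** Let $b\in\mathcal B_c$ and $g=g_*+b$. Let $k$ be large and $\bar\varepsilon_{k+1}<\varepsilon\le\bar\varepsilon_k$. Denote by $n$ the largest index with $R_n\ge r_k$, and by $\hat n$ the smallest index with $R_{\hat n}\le r_{k+2}$. Then $1\le n<\hat n$, and both $R_n/r_k$ and $R_{\hat n}/r_k$ tend to $1$ as $k\to\infty$.

*Step 1: removing the unresolved shells.* Set $\tilde g=g-g_*\mathbf 1_{B_{R_{\hat n}}}$. Since $L_{\hat n}\le\ell_{k+2}$, Lemma 4.2 and the choice of $\ell_{k+2}$ give

$$\|u_\varepsilon[g]-u_\varepsilon[\tilde g]\|_{L^1(Q)}\le1/k. \tag{4.9}$$

Write $b_k(t)=b(r_k,t)$. In $B_{R_n}$ we have $|\tilde g-b_k|\le e_k(r)$, where

$$e_k(r)=\sup_t|b(r,t)-b_k(t)|+N_0\mathbf 1_{[R_{\hat n},R_n]}(r).$$

The mean $\bar e_k$ of $e_k$ over $B_{R_n}$ tends to zero. Indeed, $e_k$ is uniformly bounded, $R_{\hat n}/R_n\to1$, and, for each $\xi\in(0,1)$,

$$\sup_t|b(\xi R_n,t)-b_k(t)|\le\left|\log\frac{\xi R_n}{r_k}\right|\ \sup_{r\le R_n,\ t\in\mathbb R}r|b_r(r,t)|\to0.$$

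Define

$$\delta_k=\bar e_k+\frac1k+\frac{d\,L_{n-1}}{R_n},\qquad h^\pm(t)=\int_0^t\alpha^{-1}\big(b_k(s)\pm\delta_k\big)\,\mathrm ds.$$

Then $\delta_k\to0$ and $h^\pm-h_k\to0$ uniformly on $[0,T]$. We take $k$ so large that $\delta_k\le1$, $|b_k|+\delta_k\le\alpha(2c)$, and $1/k\le\alpha(c)$. We shall construct an upper barrier $z^+$ and a lower barrier $z^-$ for $\tilde g$.

*Step 2: the inner ball.* Define $P_k$ on $[0,R_n]$ by

$$\beta(P_k'(r))=r^{1-d}\int_0^r\left(\delta_k-\frac1k-e_k(\xi)\right)\xi^{d-1}\,\mathrm d\xi,\qquad\min P_k=0.$$

The choice of $\delta_k$ gives $\beta(P_k'(R_n))=L_{n-1}$. Moreover, $|\beta(P_k'(r))|\le Cr$ with $C$ independent of $k$ and $b$, so that $P_k(0)\to0$. In $B_{R_n}$ put

$$z^\pm=h^\pm(t)\pm P_k(r),\qquad G^\pm=b_k(t)\pm e_k(r).$$

Then $G^-\le\tilde g\le G^+$ and $\mathcal Az^\pm=G^\pm\pm1/k$ weakly in this ball.

*Step 3: the resolved shells.* In the $j$th shell, $0\le j\le n-1$, use the variables (4.5) and put

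$$z^\pm=h^\pm(t)+L_j^{m'}U_j^\pm(y,s)+A_j^\pm,\qquad G^\pm=g_*+b.$$

The constants $A_j^\pm$ are chosen successively, from the inside, to make $z^\pm$ continuous. This is possible by Lemma 4.1(i). We have

$$z_t^\pm=(h^\pm)'+\partial_sU_j^\pm,\qquad\beta(z_r^\pm)=L_j\,\beta(\partial_yU_j^\pm).$$

Since $\Delta_mz=\partial_r\beta(z_r)+(d-1)\beta(z_r)/r$ for radial functions, (4.2) and (4.4) imply

$$\pm(\mathcal Az^\pm-G^\pm)\ge3\sigma_0-2(d-1)N_0\vartheta-\alpha(c)\ge\sigma_0\ge1/k.$$

*Step 4: the exterior.* The functions $\pm(z^\pm-h^\pm)$ are nonnegative in $B_{R_n}$ and increase with $r$ in the shells. Their values at $r=R$ are thus constants $A^\pm\ge0$. For $r>R$ put

$$z^+=Y_{h^+}+A^+,\qquad z^-=-Y_{-h^-}-A^-,\qquad G^\pm=0.$$

By (4.6), $\pm\mathcal Az^\pm\ge1/k$ there. Also $\pm z^\pm\ge0$ at $t=0$ and on $\partial\Omega\times[0,T]$. This verifies (B3).

*Step 5: interfaces and conclusion.* The flux $\pm\beta(z_r^\pm)$ is continuous at $R_n$. As $r$ increases, it jumps from $\rho L_j$ to $L_{j-1}$ at $R_j$ for $1\le j\le n-1$, and from $\rho L_0$ to $L_0$ at $R$. By (4.4), none of these jumps is upward. They therefore contribute nonnegative measures to $\pm\mathcal Az^\pm$. The flux vanishes near $\partial\Omega$, so (B2) holds with $\sigma=1/k$ for either choice of $X$.

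In the resolved shells, $L_j\ge\ell_k$ and $|b_t|\le1/r_k$. For a.e. $x\in\Omega$, the functions $\alpha(z_t^\pm(x,\cdot))$ and $G^\pm(x,\cdot)$ thus belong to the family (4.7), up to additive constants. Hence (B1) holds with $M$ and $\omega_k$. By (4.8) and Lemma 3.3,

$$z^--1/k\le u_\varepsilon[\tilde g]\le z^++1/k.$$

Finally, $|z_r^\pm|\le C_0$ with $C_0$ independent of $k$ and $b$, and $z^\pm(x_0,t)=h^\pm(t)\pm P_k(0)$. It follows that

$$|u_\varepsilon[\tilde g]-h_k|\le C_0|x-x_0|+o(1)\quad\text{a.e. in }Q,$$

where $o(1)$ tends to zero as $k\to\infty$ and does not depend on $x,t,\varepsilon$. Together with (4.9), this proves (2.4). $\square$

**4.5. Proofs of Theorems 2.2 and 2.3.** Take $c,C_0$ from Theorem 2.4. For $g=g_*+b$ with $b\in\mathcal B_c$, *the traces of the causal limits are exactly the cluster points of $(h_k)$ in $H_c$.* Indeed, if $u_{\varepsilon_n}\to u$, the corresponding functions $h_k$ converge along a subsequence to some $h\in H_c$, and (2.4) gives (2.3). Conversely, if $h_{k_i}\to h$, apply Proposition 2.1 to the sequence $\bar\varepsilon_{k_i}$ and use (2.4) again.

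*Proof of Theorem* 2.3. Assume (i). Any two points of $K$ are joined by finite chains in $K$ with arbitrarily small steps. By running through finer and finer finite nets, we obtain a sequence $(\hat h_i)_{i\ge0}$ with cluster set $K$ and $\|\hat h_{i+1}-\hat h_i\|_\infty\to0$. Replace $\hat h_i$ by an element of $H_c\cap C^1([0,T])$ within distance $1/(i+1)$. Let $\xi\mapsto\hat h_\xi$, $\xi\ge0$, be the piecewise affine interpolation. This is a Lipschitz path in $H_c$ whose cluster set as $\xi\to\infty$ is $K$.

The function $\alpha(\partial_t\hat h_\xi(t))$ is continuous and bounded by $\alpha(c)$. Choose a smooth $B(\xi,t)$ with $|B|\le\alpha(c)$, vanishing for $\xi\le1$ and for $t\notin[-1,T+1]$, such that

$$\max_{0\le t\le T}\big|B(\xi,t)-\alpha(\partial_t\hat h_\xi(t))\big|\to0\quad\text{as }\xi\to\infty.$$

For $i\ge1$, let $N_i\ge1$ bound the first derivatives of $B$ on $\{\xi\le i+1\}$. Choose a smooth nonincreasing function $\xi(r)$ which vanishes for $r\ge R$ and tends to infinity as $r\to0$, so slowly that

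$$r\le\frac1{N_i},\qquad r|\xi'(r)|\le\frac1{iN_i}\qquad\text{whenever }i\le\xi(r)\le i+1,\ i\ge1.$$

Then $b(r,t)=B(\xi(r),t)$ belongs to $\mathcal B_c$. Moreover, $\xi(r_{k+1})-\xi(r_k)\to0$ and $\|h_k-\hat h_{\xi(r_k)}\|_\infty\to0$. The cluster set of $(h_k)$ is therefore $K$, which proves (ii).

Assume (ii). By Lemma 3.1 and Proposition 2.1, the curve $\varepsilon\mapsto u_\varepsilon[g]$ is continuous on $(0,1]$ and has relatively compact image in $L^1(Q)$. The set of causal limits is the intersection, over $\eta\in(0,1)$, of the closures of $\{u_\varepsilon[g]:\varepsilon\le\eta\}$. It is thus nonempty, compact, and connected in $L^1(Q)$. If two causal limits $u,\tilde u$ have traces $h,\tilde h$, averaging (2.3) over $B_r$ gives

$$\|h-\tilde h\|_{L^1(0,T)}\le2C_0Tr+|B_r|^{-1}\|u-\tilde u\|_{L^1(Q)}\quad\text{for }0<r<R.$$

The $L^1$ and uniform topologies agree on $H_c$. Hence the trace map is continuous, and (i) follows. $\square$

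*Proof of Theorem* 2.2. Under (A1), Theorem 2.3 with $K=H_c$ gives nonconvergence. In the other cases, Proposition 2.1 reduces convergence to uniqueness of strong solutions, and we recall the classical argument (cf. [5, 6]). Let $w=u-\tilde u$ be the difference of two solutions with the same data.

If $p=2$, testing with $w$ shows that $\|w(t)\|_{L^2}$ is nonincreasing. If $m=2$, then $\alpha(\tilde u_t)-\alpha(u_t)\in\partial\phi(w)$ by linearity, and the chain rule gives

$$\phi(w(t))=-\int_0^t\!\!\int_\Omega\big(\alpha(u_t)-\alpha(\tilde u_t)\big)w_t\le0.$$

In both cases $w=0$. $\square$

## 5. Compactness in the abstract framework of [4]

By adding a parameter, we turn the oscillation in $\varepsilon$ into an oscillation in space. Let $1<p\le m<\infty$ and $\Sigma=(0,1)^2$, with coordinates $(x,y)$. Consider

$$\alpha(u_t)-\beta(u_x)_x=g\ \text{ in }\Sigma\times(0,T),\qquad u=0\ \text{ for }x\in\{0,1\},\qquad u(0)=0. \tag{5.1}$$

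The corresponding spaces and energy are

$$\mathbf V=L^p(\Sigma),\qquad\mathbf X=L^m\big((0,1)_y;W_0^{1,m}((0,1)_x)\big),\qquad\phi(w)=\frac1m\int_\Sigma|w_x|^m.$$

With the norm $\|w_x\|_{L^m(\Sigma)}$, the space $\mathbf X$ is uniformly convex, has a strictly convex dual, and is continuously and densely embedded in $\mathbf V$. Both potentials are powers of norms. Thus, for bounded $g$, all assumptions of [4, Theorem 5.1] hold except compactness of the embedding. Strong solutions and WED functionals are defined as in section 2.

THEOREM 5.1 (failure without compactness). *Let $1<p\le m<\infty$ with $p\ne2$ and $m\ne2$. There is $g\in L^\infty(\Sigma\times(0,T))$ such that*

(i) *problem* (5.1) *has a strong solution;*

(ii) *the WED minimizers $u_\varepsilon$ exist, are unique, and are bounded in $W^{1,p}(0,T;\mathbf V)$;*

(iii) *no weak limit in this space of a sequence $u_{\varepsilon_n}$ with $\varepsilon_n\to0$ is a strong solution.*

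*Proof.* Apply Theorem 2.4 with $\Omega=(0,1)$, $X=W^{1,m}_0(0,1)$, and $x_0=1/2$. Let $\xi(r)$ be smooth, zero for $r\ge R$, and equal to $\log\log(1/r)$ for small $r$. For $y\in[0,1]$ put

$$b^y(r)=\alpha(c)\sin\big(y\,\xi(r)\big),\qquad g(x,y,t)=g^y(x,t)=g_*(x,t)+b^y(|x-x_0|).$$

Then $b^y\in\mathcal B_c$, and $y\mapsto g^y$ is weakly star continuous in $L^\infty(Q)$.

(i) The set of pairs $(y,w)\in[0,1]\times\mathcal Y$ such that $w$ is a strong solution for $g^y$ is closed. Its sections over $y$ are nonempty by Proposition 2.1. By the Jankov–von Neumann theorem [16], a Borel subset of the product of $[0,1]$ and a Polish space, all of whose sections are nonempty, contains the graph of a Lebesgue measurable map. The resulting map $y\mapsto w^y$ is bounded in $\mathcal Y$ by (2.1). By Fubini's theorem it defines a strong solution of (5.1).

(ii) By Lemma 3.1, $y\mapsto u_\varepsilon[g^y]$ is weakly continuous in $\mathcal Y$, hence bounded and measurable. It minimizes the WED functional of (5.1), because it does so for each $y$. Uniqueness follows from strict convexity. Inequality (2.2) bounds $\|\partial_tu_\varepsilon[g^y]\|_{L^p(Q)}$ uniformly in $\varepsilon$ and $y$.

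(iii) Suppose that $u_{\varepsilon_n}$ converges weakly to a strong solution $u$. Then $u_{\varepsilon_n}(T)\to u(T)$ weakly in $\mathbf V$. Integrate (2.2) in $y$, and use the lower semicontinuity of $\phi$ and the energy identity (2.1) for $u$. With integrals over $\Sigma\times(0,T)$, this gives

$$\limsup_{n\to\infty}\int|\partial_tu_{\varepsilon_n}|^p\le\int gu_t-\phi(u(T))=\int|u_t|^p.$$

By uniform convexity the convergence is strong. In particular, it holds in $L^1(\Sigma\times(0,T))$.

Let $k_n$ be defined by $\bar\varepsilon_{k_n+1}<\varepsilon_n\le\bar\varepsilon_{k_n}$. The functions in Theorem 2.4 are now

$$h_k(y,t)=ct\,\alpha^{-1}\big(\sin(y\,\xi(r_k))\big).$$

Since $\xi(r_k)\to\infty$, they converge weakly to zero in $L^1((0,1)\times(0,T))$, while their norms tend to a positive constant.

Let $\bar u_r(y,t)$ be the mean of $u$ over $x\in B_r$. Formula (2.4), dominated convergence in $y$, and the strong convergence of $u_{\varepsilon_n}$ yield

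$$\limsup_{n\to\infty}\|h_{k_n}-\bar u_r\|_{L^1}\le C_0Tr.$$

Weak lower semicontinuity gives $\|\bar u_r\|_{L^1}\le C_0Tr$. Hence $\limsup_n\|h_{k_n}\|_{L^1}\le2C_0Tr$ for every small $r$, a contradiction. $\square$

## 6. Application to nonlinear diffusion

We finally turn to the dual functional of [4]. Let $J=(-1,1)$ and $1<q,\mu<\infty$. Take the potentials

$$\varphi(z)=\frac1\mu\int_J|z_x|^\mu\ \text{ on }W_0^{1,\mu}(J),\qquad\psi(w)=\frac1q\int_J|w|^q\ \text{ on }L^q(J),$$

as in [4, section 6]. For $G\in L^\mu(0,T;W_0^{1,\mu}(J))$, the equation $-\partial\varphi^*(-v_t)+\partial\psi^*(v)\ni G$, which is [4, (2.9)] with $f=0$, reads

$$v_t-\Delta_\mu(w-G)=0,\qquad v=|w|^{q-2}w,\qquad w-G\in W_0^{1,\mu}(J). \tag{6.1}$$

We impose $v(0)=0$. The WED functional is

$$W_\varepsilon(v)=\int_0^Te^{-t/\varepsilon}\left(\varphi^*(-v_t)+\frac1\varepsilon\int_J\Big(\frac{|v|^{q'}}{q'}-vG\Big)\mathrm dx\right)\mathrm dt,$$

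defined for $v\in W^{1,\mu'}(0,T;W^{-1,\mu'}(J))\cap L^{q'}(J\times(0,T))$ with $v(0)=0$. It is strictly convex. By [4, Theorem 2.4], its minimizers $v_\varepsilon$ converge along subsequences in $C([0,T];W^{-1,\mu'}(J))$ to solutions of (6.1).

THEOREM 6.1 (causal limits of the dual functional). *Let $1<q,\mu<\infty$.*

(i) *If $q=2$ or $\mu=2$, the whole family $v_\varepsilon$ converges for every $G\in L^\mu(0,T;W_0^{1,\mu}(J))$.*

(ii) *Otherwise there is $c>0$ with the following property. For every nonempty compact connected $K\subset H_c$ there is $G\in L^\infty(0,T;W^{1,\infty}(J))$, vanishing at $x=\pm1$, such that the functions*

$$t\mapsto\int_0^{1/2}v(x,t)\,\mathrm dx,$$

*with $v$ ranging over the causal limits, form exactly $K$ (up to equality a.e.).*

*Proof.* (i) Solutions of (6.1) are unique. Test the difference of two equations with $v-\tilde v$ if $q=2$, and with $(-\Delta)^{-1}(v-\tilde v)$ if $\mu=2$. Monotonicity shows that the $L^2$ norm, respectively the $H^{-1}$ norm, of $v-\tilde v$ is nonincreasing.

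(ii) Apply Theorem 2.3 with $p=\mu'$, $m=q'$, $\Omega=(0,1)$, $x_0=1/2$, and the mixed boundary condition in (A0). Extend the resulting $g$, and all elements of $\mathcal Y$, as odd functions on $J$. Put

$$G(x,t)=\int_x^1g(\xi,t)\,\mathrm d\xi.$$

This function is even, vanishes at $x=\pm1$, and satisfies $G_x=-g$. Thus $W_\varepsilon$ is invariant under reflection, and its unique minimizer is even.

Differentiation in $x$ is an isomorphism from the odd functions in $L^p(J)$ onto the even elements of $W^{-1,p}(J)$. The even admissible trajectories are therefore exactly $v=u_x$ with $u\in\mathcal Y$. For odd $w\in L^p(J)$, duality and symmetry give

$$\varphi^*(w_x)=\min_{a\in\mathbb R}\frac1p\int_J|w-a|^p=\frac1p\int_J|w|^p.$$

Also $\int_Ju_xG=\int_Jug$. Consequently $W_\varepsilon(u_x)=2I_\varepsilon(u)$ and $v_\varepsilon=\partial_xu_\varepsilon[g]$.

By the same isomorphism, the causal limits of $v_\varepsilon$ are exactly the derivatives of the causal limits $u$ of $u_\varepsilon[g]$. Since $\int_0^{1/2}u_x\,\mathrm dx=u(1/2,t)$ is the trace of $u$ for a.e. $t$, the assertion follows. $\square$

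The construction uses the forcing term $G$ admitted in [4, Theorem 2.4]. It does not concern the case $G=0$, for which an $L^1$-contraction theory is available [23].

## Appendix A

We record a standard form of Kato's inequality [15], together with the comparison principle for (3.1).

PROPOSITION A.1. *Assume* (A0). *Let $z_1,\dots,z_N$ be Lipschitz on $\overline Q$, with $\mathcal A_\varepsilon z_i\le G_i$ and $G_i\in L^\infty(Q)$. Set $Z=\max_iz_i$. Suppose that $g\in L^\infty(Q)$ and $G_i\le g$ a.e. on $\{z_i=Z\}$ for each $i$. Then $\mathcal A_\varepsilon Z\le g$. If also $Z\le0$ on $(\partial\Omega\times[0,T])\cup(\Omega\times\{0\})$, then $Z\le u_\varepsilon[g]$ a.e.*

*Proof.* Let $N=2$, $0\le\zeta\in\mathcal Y$, and $\chi_n=\min\{1,n(z_1-z_2)^+\}$. Test the inequality for $z_1$ with $\zeta\chi_n$, test the one for $z_2$ with $\zeta(1-\chi_n)$, and add. The terms containing derivatives of $\chi_n$ sum to

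$$n\int_{\{0<z_1-z_2<1/n\}}e^{-t/\varepsilon}\zeta\Big(\varepsilon\big(\alpha(\partial_tz_1)-\alpha(\partial_tz_2)\big)\partial_t(z_1-z_2)+\big(\beta(\nabla z_1)-\beta(\nabla z_2)\big)\cdot\nabla(z_1-z_2)\Big),$$

which is nonnegative. Dropping them and letting $n\to\infty$ gives

$$\mathcal A_\varepsilon Z\le G_1\mathbf 1_{\{z_1>z_2\}}+G_2\mathbf 1_{\{z_1\le z_2\}}.$$

By induction on $N$, we have $\mathcal A_\varepsilon Z\le\sum_iG_i\mathbf 1_{E_i}$ for a measurable partition of $Q$ with $E_i\subset\{z_i=Z\}$. This proves the first assertion.

For the second, $\zeta=(Z-u_\varepsilon[g])^+$ belongs to $\mathcal Y$. Test the inequality for $Z$ and the equation for $u_\varepsilon[g]$ with $\zeta$, and subtract. The monotonicity of $\beta$ and the strict monotonicity of $\alpha$ force $\zeta_t=0$. Since $\zeta(0)=0$, we conclude that $\zeta=0$. $\square$
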